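\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Payment for an Unknown Alphabet in Minimax Prediction
and Adaptive Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An i.i.d.\ source uses $s$ letters of a fixed $k$-letter alphabet, and
the predictor is not told which. Ryabko and Astola showed that an escape
symbol keeps the redundancy at time $t$ within about $1/(2t)$ nats of
the value $(s-1)/(2t)$ for known letters. Their predictor is not minimax.
We ask how small this payment can be for a predictor which is minimax as
$t\to\infty$, or which exceeds the minimax constant by a given amount.
We identify the least payment with the value of a Poisson estimation
problem. One predictor pays at most this value on every source, and no
predictor pays less, except on a null set of sources of each support.
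For minimax predictors and $m=k-s\ge1$ absent letters, the least
coefficient of $1/t$ is positive and at most $0.48$. As $m\to\infty$,
it is asymptotic to $e^{-1}\bigl(m/(e\ln m)\bigr)^{e}e^{-em/2}$.
\end{abstract}

\section{Introduction}

A predictor reads a word $x_1\ldots x_t$ over a $k$-letter alphabet and
assigns probabilities to the next letter. Its redundancy is the expected
Kullback--Leibler divergence between the source and this assignment. It
is also the average number of nats which an arithmetic coder, driven by
the predictor, wastes on that letter. In this paper the source is i.i.d.,
the alphabet is finite and fixed, and $t\to\infty$.

There are two familiar requirements. The first is a small redundancy for
the worst source. Krichevsky \cite{Kr} showed that $(k-1)/(2t)$ is an
asymptotic lower bound, and that adding a constant to each count gives at
best $0.50922\,(k-1)/t$. Braess and Sauer \cite{BS} reached the lower
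bound by treating the counts $0$ and $1$ separately. We call a predictor
which reaches it \emph{minimax}.

The second requirement is that letters which the source never produces
should cost little. This is the purpose of the escape symbol of PPM
\cite{CW,WB}. If the source uses $s$ letters and they are known, the
redundancy is asymptotically $(s-1)/(2t)$. Ryabko and Astola \cite{RA}
gather the letters not yet seen under one vertex of a tree. They find
that the ``payment'' for not knowing the alphabet is that of one more
letter: $1/t$ with the Laplace predictor and about $1/(2t)$ with
Krichevsky's.

Each construction does badly by the other criterion. If $m=k-s$ letters
are absent, the Braess--Sauer predictor pays $m/(2t)$. The worst-case
redundancy of the escape predictor is at least of order $(k\ln k)/t$,
see Section~2. This suggests a question:
\emph{how much must a minimax predictor pay for not knowing the alphabet?}

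It turns out that it must pay something, that less than one letter is
always enough, and that the payment \emph{decreases} exponentially with
the number of absent letters. The least coefficient of $1/t$ depends
only on $m$, never exceeds $0.48$, and equals
\begin{equation}\label{main}
(1+o(1))\;\frac1e\Bigl(\frac{m}{e\ln m}\Bigr)^{e}e^{-em/2},
\qquad m\to\infty .
\end{equation}
A single predictor achieves this for all supports together. The matching
lower bound holds for almost every source of each support. We also treat
predictors whose worst-case constant may exceed $(k-1)/2$ by a given
$c\ge0$. Then (\ref{main}) is multiplied by $e^{-ec}$.

Sparse sources have been studied since by other means. Friedman and
Singer \cite{FS} had already mixed over sub-alphabets, Hutter \cite{Hu}
tunes the escape weight for the cumulative redundancy, and Mourtada
\cite{Mo} obtains high-probability bounds which adapt to the support up
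to constant factors. To our knowledge, the payment compatible with the
exact minimax constant has not been considered. The idea of doing as well
as possible at special parameters under a bound on the maximal risk is
due to Hodges and Lehmann \cite{HL}. It was developed by Bickel \cite{Bi}
for a normal mean and by Brown and Low \cite{BL}. The number $e$ in our
exponents comes from $\max_x xe^{-x}=1/e$, which also appears in the
minimax risk for sparse Poisson means \cite{YKK}.

\section{Definitions and Preliminaries}

Let $A$ be an alphabet of $k\ge2$ letters. A source is a distribution
$p$ on $A$. Its support has $s$ letters, and the other $m=k-s$ letters
are called \emph{absent}. All logarithms are natural, and $D$ is the
Kullback--Leibler divergence. The redundancy of a predictor $\gamma$ is
$$
r^t(p\|\gamma)=E\,D\bigl(p\,\|\,p^*_\gamma(\cdot\,|\,x_1\ldots x_t)\bigr).
$$
We define the \emph{excess} of $\gamma$ and its \emph{payment} on $p$ by
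\begin{align*}
\exc(\gamma)&=\limsup_{t\to\infty}\;t\sup_p r^t(p\|\gamma)-\frac{k-1}2,\\
\pi(p\|\gamma)&=\limsup_{t\to\infty}\;t\,r^t(p\|\gamma)-\frac{s-1}2 .
\end{align*}
The excess is nonnegative, and the minimax predictors are those with
excess $0$.

For $x\ge0$ and $y>0$ put $d(x,y)=x\ln(x/y)-x+y\ge0$. For vectors put
$\ell(\lambda,y)=\sum_i d(\lambda_i,y_i)$ and $|\lambda|=\sum_i\lambda_i$.
We shall often use the grouping identity
\begin{equation}\label{group}
\ell(\lambda,y)=d(|\lambda|,|y|)
+|\lambda|\,D\bigl(\lambda/|\lambda|\;\big\|\;y/|y|\bigr),
\end{equation}
whose last term is $0$ when $\lambda=0$.

The escape predictors of \cite{RA} give the unseen letters a total
probability of at most $1/t$. To see the effect on the worst case, let
$k-1$ letters have probability $1/t$ each, and let $Z$ of them be unseen
at time $t$. By (\ref{group}), $t$ times the divergence is at least
$Z\ln Z-Z$. Since $EZ\to z=(k-1)/e$, Jensen's inequality shows that the
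excess is at least $z\ln z-z-(k-1)/2$.

Letters with probabilities of order $1/t$ have asymptotically Poisson
counts, as in \cite{Kr}. So let $N=(N_1,\ldots,N_m)$ have independent
Poisson coordinates with means $\lambda\in[0,\infty)^m$. A \emph{rule} is
a map $\delta:\{0,1,\ldots\}^m\to(0,\infty)^m$ which turns counts into
weights. Its risk is
$$
R(\lambda,\delta)=E\,\ell(\lambda,\delta(N)).
$$
In particular, $R(0,\delta)=|\delta(0)|$ is the total weight given when
nothing has been seen. For $m\ge1$ and $c\ge0$ define
\begin{equation}\label{eps}
\eps(m,c)=\min\bigl\{\,|\delta(0)|:\ R(\lambda,\delta)\le m/2+c
\ \text{ for all }\lambda\,\bigr\},
\end{equation}
and put $\eps(0,c)=0$. We shall use the one-dimensional rule
\begin{equation}\label{b}
b(0)=0.48,\qquad b(1)=2,\qquad b(n)=n+2/3\quad(n\ge2),
\end{equation}
a variant of the rule of \cite{BS}. Its risk is less than $1/2$
(Lemma~1 in the Appendix), so applying it to each coordinate satisfies the
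constraint in (\ref{eps}). The minimum is attained by Lemma~2.

\section{The optimal scheme}

Fix $c\ge0$, and let $\delta^m$ attain the minimum (\ref{eps}) for
$m=1,\ldots,k$. The scheme separates rare letters from frequent ones by a
threshold and treats the rare letters together.

For example, take five letters with counts $600,399,1,0,0$ and the
threshold $25$. The first two letters receive the weights $b(600)$ and
$b(399)$. The other three receive the weights $\delta^3(1,0,0)$, and all
five weights are then normalized. Had the counts been $600,400,0,0,0$,
the last three letters would have shared the weight $\eps(3,c)$. Thus the
escape weight is free to react to a single occurrence of a rare letter.

In general, for a threshold $T\ge1$ and counts $n=(n_a)_{a\in A}$, let
$U=\{a:n_a\le T\}$. Define the weights $\Delta^T(n)$ to be $b(n_a)$ for
$a\notin U$ and $\delta^{|U|}(n_U)$ on $U$, with the letters of $U$ taken
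in alphabetical order. Only finitely many values of the rules $\delta^m$
are used, so
$$
K_T=\sup_n\bigl|\,|\Delta^T(n)|-|n|\,\bigr|<\infty .
$$

A letter whose expected count is near $T$ may fall on either side of the
threshold, so we average over many thresholds. At time $t$ let $J$ be
the largest integer such that $5^{2J}\le\sqrt t$ and $K_T\le t^{1/4}$ for
all integers $1\le T\le5^{2J}$. Then $J\to\infty$ with $t$. Put
\begin{equation}\label{Q}
Q(n)=\frac1J\sum_{T\in\{5^{J+1},\,5^{J+2},\ldots,\,5^{2J}\}}
\frac{\Delta^T(n)}{|\Delta^T(n)|}.
\end{equation}
Finally, let $M$ be an independent Poisson variable with mean
$t-t^{2/3}$. Apply $Q$ to the counts of $x_1\ldots x_M$ if $M\le t$, and
take the uniform distribution otherwise. The average of this prediction
over $M$ is our predictor $\gamma_c$. (For the first few $t$, when no
$J\ge1$ exists, it is uniform.)

\medskip
\textbf{Theorem 1.} Let $k\ge2$ and $c\ge0$.

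(i) We have $\exc(\gamma_c)\le c$, and $\pi(p\|\gamma_c)\le\eps(m,c)$ for
every source $p$, where $m$ is its number of absent letters.

(ii) Let $\gamma$ be any predictor with $\exc(\gamma)\le c$, let
$S\subseteq A$ be nonempty, and let $m=k-|S|$. Then
$\pi(p\|\gamma)\ge\eps(m,c)$ for Lebesgue almost every source with
support $S$. If $|S|=1$, this holds for the only such source.

\medskip
The proofs of all theorems are deferred to the Appendix.

\medskip
\textbf{Comment.} Different supports do not compete with each other. A
predictor designed for one particular $S$, under the same bound on the
excess, pays no less on almost every source with that support than
$\gamma_c$ does.

\section{The size of the payment}

The first estimate holds for all alphabets. It uses the tree scheme of
\cite{RA}: two letters are joined into one, and the weight of the pair
is divided by a binary predictor. We construct a binary predictor for
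which this step adds at most $1/2$ to the risk, however rare the pair is.

\medskip
\textbf{Theorem 2.} For all $m\ge1$ and $c\ge0$,
$$
\eps(m+1,c)\le\eps(m,c)\le0.48 .
$$

To state the sharp estimate, let
$$
u_m=\inf_q\sup_\theta E\,D(\theta\|q(N)).
$$
Here $\theta$ and $q(N)$ are distributions on $m$ letters, and the $N_i$
are independent Poisson variables with means $\theta_i$. In other words,
$u_m$ is the minimax redundancy after a Poisson number of letters with
mean one. Clearly $u_1=0$ and $0\le u_m\le\ln m$.

\medskip
\textbf{Theorem 3.} Let $m\ge1$, $c\ge0$ and $B=m/2+c$. Then
\begin{equation}\label{low}
\eps(m,c)\ge\exp\{-1-e(B-u_m)\}.
\end{equation}
As $B\to\infty$, the ratio of the two sides is $1+O(B^{-1}\ln^2B)$,
uniformly in $m$ and $c$. Moreover,
\begin{equation}\label{um}
u_m=\ln m-\ln\ln m-1+o(1),\qquad m\to\infty .
\end{equation}

\textbf{Corollary 1.} On every finite alphabet there is a minimax
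predictor which pays at most $\eps(m,0)\le0.48$ on every source with $m$
absent letters. This is optimal in the sense of Theorem~1(ii), and
$\eps(m,0)$ has the asymptotics (\ref{main}).

\medskip
This predictor has the worst-case constant of \cite{BS}. On every source
with an absent letter it pays less than the predictors of both
\cite{BS} and \cite{RA}.

\medskip
\textbf{Corollary 2.} Suppose that a predictor pays nothing on a set of
positive measure of sources with some support $S\ne A$. Then its
worst-case redundancy is not $O(1/t)$. For every $k\ge2$,
$$
\min_{\exc(\gamma)\le c}\ \sup_p\ \pi(p\|\gamma)=\eps(1,c)
\sim e^{-1-e/2-ec},\qquad c\to\infty .
$$

Both corollaries follow at once from the three theorems.

\medskip
\textbf{Comment.} The source which punishes a small escape weight $\eps$
gives the seemingly absent letters a total probability of $1/t$. With
probability about $1/e$ none of them occurs, and the predictor loses about
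$t^{-1}\ln(1/\eps)$. A minimax predictor may lose $m/(2t)$ on these
letters, which gives the exponent $em/2$. The source does most harm by
spreading this probability over about $\ln m$ letters, which gives the
factor in front.

We have no closed form for small $m$ and $c$. For instance, the theorems
give only $0.094<\eps(1,0)\le0.48$. Nor do we estimate how large $t$ must
be before the limits in Theorem~1 are approached.

\section{Appendix}

Let $\psi$ be the digamma function, so that $\psi(1)=-0.57721\ldots$ and
$\psi(x+1)=\psi(x)+1/x$. For $x\ge1$ we use the standard bounds
\begin{equation}\label{psi}
\psi(x)\ge\ln(x-\tfrac12),\qquad
0\le\psi(x)-\ln x+\frac1{2x}+\frac1{12x^2}\le\frac1{120x^4}.
\end{equation}
Put $\phi(n)=n\bigl(\psi(n)-\ln(n-\frac13)\bigr)$. For $n\ge3$ we have
$-\ln(1-\frac1{3n})\le\frac1{3n}+\frac1{16n^2}$, and hence
\begin{equation}\label{phi}
\phi(n)\le-\frac16-\frac1{48n}+\frac1{120n^3}\le-\frac16-\frac1{60n}.
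\end{equation}
In Lemmas 1 and 3 we express a logarithm through the mean of $\psi$.
This device is borrowed from entropy estimation \cite{Gr}.

\medskip
\emph{Proof of Theorem 1.} We begin with two lemmas.

\medskip
\textbf{Lemma 1.} For all $\lambda\ge0$ the rule (\ref{b}) satisfies
$$
R(\lambda,b)\le\frac12-\frac1{100(1+\lambda)} .
$$

\emph{Proof.} The case $\lambda=0$ is clear. For $\lambda>0$,
$$
E\psi(N+1)=\ln\lambda+I(\lambda),\qquad
I(\lambda)=\int_\lambda^\infty\frac{e^{-v}}v\,dv .
$$
Indeed, both sides have derivative $(1-e^{-\lambda})/\lambda$ and tend to
$\psi(1)$ at $0$. By Jensen's inequality,
$I(\lambda)\ge e^{-\lambda}/(1+\lambda)$ and
$E(N+1)^{-1}\ge(1+\lambda)^{-1}$. Using $\lambda Ef(N)=E[Nf(N-1)]$, we get
$$
R(\lambda,b)-\frac12+\frac1{100(1+\lambda)}
\le Eh_N-\frac{\lambda e^{-\lambda}}{1+\lambda},
$$
where
$$
h_n=n\bigl(\psi(n)-\ln b(n-1)\bigr)+b(n)-n-\frac12+\frac1{100(n+1)}
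$$
and the first term is omitted for $n=0$. We have $h_0<0$, $h_1<0.662$
and $h_2<-0.370$, while $h_n<0$ for $n\ge3$ by (\ref{phi}). So the right
side is at most
$$
\lambda e^{-\lambda}\Bigl(0.847-0.185(1+\lambda)-\frac1{1+\lambda}\Bigr).
$$
This is negative, because $2\sqrt{0.185}>0.86$. \hfill$\square$

\medskip
\textbf{Lemma 2.} Let $P_{j,\lambda}$ be laws which converge pointwise,
for each $\lambda$, to the law of the Poisson vector with mean $\lambda$.
Suppose that rules $\delta_j$ satisfy
$$
\limsup_{j\to\infty}\sum_nP_{j,\lambda}(n)\,\ell(\lambda,\delta_j(n))\le B
\quad\text{for every }\lambda .
$$
Then a subsequence converges pointwise to a rule $\delta$ with
$\sup_\lambda R(\lambda,\delta)\le B$.

\medskip
\emph{Proof.} Take $\lambda=(1,\ldots,1)$. Since $d(1,y)\to\infty$ as
$y\to0$ or $y\to\infty$, for each $n$ the vectors $\delta_j(n)$ stay in a
compact subset of $(0,\infty)^m$. Choose a diagonal subsequence and apply
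Fatou's lemma for each $\lambda$. \hfill$\square$

\medskip
\emph{Part (i).} Let $N$ be a Poisson vector with mean
$\lambda\in[0,\infty)^A$, and let $U=\{a:N_a\le T\}$. Then
\begin{equation}\label{split}
R(\lambda,\Delta^T)=\sum_{a\in A}E[d(\lambda_a,b(N_a));\,N_a>T]
+\sum_{\emptyset\ne V\subseteq A}G_V,
\end{equation}
where
$$
G_V=E[\ell(\lambda_V,\delta^{|V|}(N_V));\,U=V]
\le R(\lambda_V,\delta^{|V|})\le k/2+c .
$$
In particular, (\ref{split}) is at most a constant $K$ which depends only
on $k$ and $c$.

Call $T$ \emph{good} if no $\lambda_a$ lies in $[T/2,2T]$, and then put
$W=\{a:\lambda_a<T/2\}$. We claim that for good $T$
\begin{equation}\label{good}
R(\lambda,\Delta^T)\le\frac{k-|W|}2+R(\lambda_W,\delta^{|W|})+o(1)
\le\frac k2+c+o(1),
\end{equation}
where $o(1)\to0$ as $T\to\infty$, uniformly in $\lambda$. The risk on an
empty set of letters is $0$.

In the first sum of (\ref{split}), a letter $a\notin W$ contributes at
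most $1/2$, by Lemma~1. A letter $a\in W$ contributes at most
$E[N_a+1;\,N_a>T]=o(1)$, because $d(x,y)\le y$ for $x\le y$.
It remains to show that $G_V=o(1)$ for $V\ne W$.

Suppose that some $a\in W$ is not in $V$. The event $U=V$ requires
$N_a>T$, and $N_a$ is independent of $N_V$. Hence
$G_V\le(k/2+c)P(N_a>T)=o(1)$.

Otherwise $V$ strictly contains $W$, and $\mu=\max_{a\in V}\lambda_a>2T$.
Put $\lambda'_a=\min\{\lambda_a,T\}$ for $a\in V$. If $x>2T$ and $n\le T$,
the ratio of the Poisson probabilities of $n$ under the means $x$ and $T$
is
$$
e^{T-x}(x/T)^n\le e^{-d(T,x)}\le e^{-x/7}.
$$
Also $d(x,y)\le(x/T)\,d(T,y)+x\ln(x/T)$ for all $y>0$. Therefore
$$
G_V\le e^{-\mu/7}\bigl(\mu R(\lambda',\delta^{|V|})+k\mu\ln\mu\bigr)=o(1),
$$
and (\ref{good}) follows.

Now take $\lambda=\Lambda p$ with $\Lambda=t-t^{2/3}$. The counts of the
first $M$ letters of the source have the law of $N$. By (\ref{group}),
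$$
\Lambda\,E\,D\bigl(p\,\big\|\,\Delta^T(N)/|\Delta^T(N)|\bigr)
=R(\lambda,\Delta^T)-E\,d(\Lambda,|\Delta^T(N)|).
$$
For the thresholds in (\ref{Q}), $d(\Lambda,|\Delta^T(N)|)$ is at least
the infimum of $d(\Lambda,y)$ over those $y>0$ which are within $t^{1/4}$
of $|N|$. The law of this infimum does not depend on $p$ or $T$. By the
central limit theorem it converges to that of $\xi^2/2$, where $\xi$ is
standard normal. So the last expectation is at least $1/2-o(1)$, by
Fatou's lemma. Since $D$ is convex and $P(M>t)\ln k=o(1/t)$, we obtain,
uniformly in $p$,
\begin{equation}\label{final}
\Lambda\,r^t(p\|\gamma_c)\le
\frac1J\sum_TR(\Lambda p,\Delta^T)-\frac12+o(1).
\end{equation}

The intervals $[T/2,2T]$ are disjoint, so at most $k$ of the $J$
thresholds fail to be good. By (\ref{good}), the right side of
(\ref{final}) is at most $(k-1)/2+c+kK/J+o(1)$. As $\Lambda/t\to1$, this
gives $\exc(\gamma_c)\le c$.

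If $p$ is fixed and $t$ is large, all the thresholds are good, because
they do not exceed $\sqrt t$, and $W$ is the set of absent letters. Then
$\lambda_W=0$, and the first inequality in (\ref{good}) gives
$R(\lambda,\Delta^T)\le s/2+\eps(m,c)+o(1)$. Hence
$\pi(p\|\gamma_c)\le\eps(m,c)$.

\medskip
\emph{Part (ii).} Let $s=|S|$, and draw $p$ from a Dirichlet distribution
$w$ on the simplex of $S$, with positive integer parameters. Let $\beta_t$
be the least average redundancy under $w$ after $t$ letters. It is
attained by the posterior mean. The posterior is Dirichlet, with
parameters $\alpha=(\alpha_a)_{a\in S}$, say. Its mean of $p(a)\ln p(a)$
is $(\alpha_a/|\alpha|)\,(\psi(\alpha_a+1)-\psi(|\alpha|+1))$. Thus
$$
\beta_t=\frac1{|\alpha|}\,E\Bigl[\sum_{a\in S}g(\alpha_a)-g(|\alpha|)\Bigr],
\qquad g(x)=x\bigl(\psi(x+1)-\ln x\bigr).
$$
By (\ref{psi}), $g$ is bounded on $[1,\infty)$ and tends to $1/2$. All the
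$\alpha_a$ tend to infinity almost surely, and $|\alpha|/t\to1$. Hence
$t\beta_t\to(s-1)/2$.

Fix $\lambda\in[0,\infty)^{A\setminus S}$. For $t>|\lambda|$ let
$p_\lambda$ be the source which equals $\lambda/t$ outside $S$ and
$(1-|\lambda|/t)\,p$ on $S$. Let $q$ be the prediction of $\gamma$ after
$t$ letters of this source. The excess is finite, so for large $t$ all
coordinates of $q$ are positive on every word. Applying (\ref{group}) on
$S$, we get
\begin{equation}\label{two}
t\,D(p_\lambda\|q)\ge\ell(\lambda,\,t\,q_{A\setminus S})
+(t-|\lambda|)\,D\bigl(p\,\|\,q(\cdot|S)\bigr).
\end{equation}
We average over $p$ and the word. A word from $p_\lambda$ can be made from
a word from $p$ by overwriting letters at random, without knowing $p$.
So the last divergence has mean at least $\beta_t$.

Let $\nu$ be the vector of counts of the letters outside $S$. Its law
$P_{t,\lambda}$ does not depend on $p$, and converges to the Poisson law
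with mean $\lambda$. Given $\nu=n$, these letters occupy uniformly random
positions and the other $t-|n|$ letters are drawn from $p$. This
conditional law of $p$ and the word does not involve $\lambda$. We may
therefore define a rule, independent of $\lambda$, by
$$
\delta_t(n)=E[\,t\,q_{A\setminus S}\mid\nu=n\,]
$$
for $|n|\le t$, and arbitrarily for $|n|>t$. Since $\ell$ is convex in its
second argument, (\ref{two}) gives
\begin{equation}\label{bayes}
t\int r^t(p_\lambda\|\gamma)\,dw\ge
\sum_nP_{t,\lambda}(n)\,\ell(\lambda,\delta_t(n))+(t-|\lambda|)\beta_t .
\end{equation}
The upper limit of the left side is at most $(k-1)/2+c$. So the rules
$\delta_t$ satisfy the hypothesis of Lemma~2 with $B=m/2+c$. Applying the
lemma along a sequence on which $|\delta_t(0)|$ tends to its lower limit,
we see that this limit is at least $\eps(m,c)$. Now (\ref{bayes}) with
$\lambda=0$ yields
$$
\liminf_{t\to\infty}\;t\int r^t(p\|\gamma)\,dw\ge\eps(m,c)+\frac{s-1}2 .
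$$
For $m=0$ this follows directly from the limit of $t\beta_t$.

The functions $t\,r^t(\cdot\|\gamma)$ are uniformly bounded for large $t$.
By the reverse Fatou lemma,
$\int(\pi(p\|\gamma)-\eps(m,c))\,dw\ge0$. The density of $w$ is
proportional to an arbitrary monomial in the $p(a)$, $a\in S$. By
Bernstein's theorem, nonnegative combinations of such monomials
approximate every nonnegative continuous function on the simplex
uniformly. So the bounded function $\pi(\cdot\|\gamma)-\eps(m,c)$ is
nonnegative almost everywhere. This completes the proof of Theorem~1.

\bigskip
\emph{Proof of Theorem 2.} We need a binary predictor. Here a
distribution on two letters is identified with the probability of the
first.

\medskip
\textbf{Lemma 3.} There is a function $q(i,j)\in(0,1)$ with the following
property. For all $\Lambda\ge0$ and $\theta\in[0,1]$, if $N_1,N_2$ are
independent Poisson variables with means $\Lambda\theta$ and
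$\Lambda(1-\theta)$, then
$$
\Lambda\,E\,D(\theta\|q(N_1,N_2))\le1/2 .
$$

\emph{Proof.} For a word of length $n-1$, write $q_j$ for the probability
given to a letter which has occurred $j$ times. We require
$q_{n-1-j}=1-q_j$, so that a middle value equals $1/2$. For $n=2$ take
$q_0=3/16$. For larger $n$ take
$$
q_0=1-e^{-1/(2n)}\quad(n\ge3),\qquad q_1=\frac9{5n+2}\quad(n\ge4),
$$
$$
q_j=\frac{j+2/3}{n+1/3}\quad(2\le j\le n-3).
$$
Note that $-\ln q_0\le\ln(2n)+1/(4n)$ for $n\ge3$, because
$1-e^{-x}\ge xe^{-x/2}$.

Let $R_n$ be $n$ times the redundancy after $n-1$ letters, and let
$R_0=0$. The assertion is that
\begin{equation}\label{series}
\sum_{n\ge0}(R_n-\tfrac12)\,\Lambda^n/n!\le0 .
\end{equation}
If $X$ is binomial with parameters $n,\theta$ and $H$ is the binary
entropy, then
$$
R_n=-E[X\ln q_{X-1}+(n-X)\ln q_{n-X-1}]-nH(\theta),
$$
where terms with a zero factor are omitted. Put $y=4\theta(1-\theta)$.
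The inequality $H(\theta)\ge y\ln2$, see \cite{To}, gives
\begin{align*}
R_1&\le(1-y)\ln2\le\tfrac12+0.2\,(1-y),\\
R_2&\le2\ln\tfrac{16}{13}+y\ln\tfrac{13}{12}\le\tfrac12-0.08\,(1-y),\\
R_3&\le\tfrac12+\tfrac{3y}4\bigl(\ln6+\tfrac1{12}-\tfrac12-2\ln2\bigr)
\le\tfrac12 .
\end{align*}
The terms $n=0,1,2$ of (\ref{series}) add up to at most
$-\frac12+(1-y)(0.2\Lambda-0.04\Lambda^2)\le-\frac14$. So it is enough to
prove $R_n\le1/2$ for $n\ge4$. By continuity we may take $0<\theta<1$.

If $X'$ is binomial with parameters $n-1,\theta$, then
$$
E\psi(X'+1)-\psi(n)=-\sum_{i=1}^{n-1}\frac{(1-\theta)^i}i,
$$
since both sides vanish at $\theta=1$ and have derivative
$(1-(1-\theta)^{n-1})/\theta$. Multiplying by $n\theta$, we get
$$
n\theta\ln\theta=E[X(\psi(X)-\psi(n))]-F(\theta),\qquad
F(\theta)=n\theta\sum_{i\ge n}\frac{(1-\theta)^i}i .
$$
Consequently $R_n=Ec_X-F(\theta)-F(1-\theta)$, where
$$
c_j=f_j+f_{n-j},\qquad f_0=0,\qquad
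f_j=j\bigl(\psi(j)-\psi(n)-\ln q_{j-1}\bigr).
$$
We have $F(\theta)=(1-\theta)^nE[n/(n+Y)]$, where $Y$ is geometric with
mean $(1-\theta)/\theta$. Put $x=n\theta/(1-\theta)$. Jensen's inequality
and the bound $1/(1+x)\ge2\tau-\tau^2(1+x)$, valid for every $\tau$, give
$$
F(\theta)\ge\frac{(1-\theta)^nx}{1+x}\ge
(2\tau-\tau^2)\,P(X=1)-\frac{2n\tau^2}{n-1}\,P(X=2).
$$
The same bound holds for $F(1-\theta)$ with $n-X$ in place of $X$. Also
$c_0=c_n=1/2$. For $3\le j\le n-3$, (\ref{psi}) and (\ref{phi}) give
\begin{align*}
c_j&=\phi(j)+\phi(n-j)+n\bigl(\ln(n+\tfrac13)-\psi(n)\bigr)\\
&\le-\frac13-\frac1{15n}+\frac56+\frac1{36n}+\frac1{81n^2}\le\frac12 .
\end{align*}
By symmetry it remains to find $\tau$ such that
\begin{equation}\label{need}
c_1\le\frac12+2\tau-\tau^2,\qquad c_2+\frac{2n\tau^2}{n-1}\le\frac12 .
\end{equation}
For $n=4$ the term added to $c_2$ must be doubled, since then $2=n-2$.
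In that case $c_1=0.8862\ldots$ and $c_2=0.2419\ldots$, and $\tau=0.218$
works.

For $n\ge5$ take $\tau=0.236$, so that $2\tau-\tau^2>0.416$ and
$\tau^2<0.0557$. We have
\begin{align*}
c_1&=\psi(1)-\psi(n)-\ln q_0-1+(n-1)\ln\frac{5n+2}{5n-7},\\
c_2&=2\Bigl(\psi(1)-\psi(n)+\ln\frac{5n+2}9\Bigr)+\frac1{n-1}
+(n-2)\ln\frac{3n+1}{3n-7}.
\end{align*}
We use $\psi(n)\ge\ln(n-\frac12)$ and the power series bound
$$
\ln\frac{v+h}{v-h}\le\frac{2h}v\Bigl(1+\frac{h^2}{3(v^2-h^2)}\Bigr),
\qquad0<h<v .
$$
With $v=n-\frac12\ge4.5$ and $h=0.9$, the last term of $c_1$ is at most
$1.8-0.8/v$. Also $-\psi(n)-\ln q_0\le\ln2+0.75/v$. Hence
$c_1\le\psi(1)+\ln2+0.8<0.916$, as required.

For $n=5$ we have $c_2=\ln72-47/12<0.3601$, which suffices in
(\ref{need}). For $n\ge6$ take $v=n-1\ge5$ and $h=4/3$. The last two terms
of $c_2$ are together at most $8/3-1.394/v$. The inequality
$\ln(x/x')\le(x-x')/\sqrt{xx'}$ for $x>x'>0$ gives
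$2\ln\frac{n+0.4}{n-0.5}\le\frac{1.8}{v+0.9}$. Therefore
\begin{align*}
c_2&\le2\psi(1)-2\ln1.8+\frac83+\frac{1.8}{v+0.9}-\frac{1.394}v\\
&\le0.3367+\frac{(\sqrt{1.8}-\sqrt{1.394})^2}{0.9}<0.366,
\end{align*}
by the Cauchy--Schwarz inequality. Since $2n\tau^2/(n-1)<0.134$, condition
(\ref{need}) holds. \hfill$\square$

\medskip
Now let $\delta$ attain $\eps(m,c)$. Given $m+1$ counts, add the last two
and apply $\delta$. Divide the last weight between the two letters in the
proportion $q:(1-q)$, where $q=q(N_m,N_{m+1})$. By (\ref{group}) and
Lemma~3, the new rule has risk at most $m/2+c+1/2$. Its total weight at
$0$ is unchanged, so $\eps(m+1,c)\le\eps(m,c)$. Finally,
$\eps(1,c)\le b(0)=0.48$ by Lemma~1. This completes the proof of
Theorem~2.

\bigskip
\emph{Proof of Theorem 3.} Let $\delta$ attain $\eps=\eps(m,c)$, and let
$|\theta|=1$. Under the mean $\theta$ we have $P(N=0)=1/e$, so
(\ref{group}) gives
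$$
B\ge R(\theta,\delta)\ge
E\,D\bigl(\theta\,\big\|\,\delta(N)/|\delta(N)|\bigr)+e^{-1}d(1,\eps).
$$
Taking the supremum over $\theta$, we get
$B\ge u_m+e^{-1}(\ln(1/\eps)-1)$. This is (\ref{low}).

For the upper bound let $B$ be large. All constants below are absolute,
and we recall that $m\le2B$. Take a predictor whose worst-case redundancy
in the definition of $u_m$ is at most $u_m+1/B$, and mix it with the
uniform distribution, giving the latter the weight $1/B$. The resulting
$q$ satisfies, for all $\theta$ and $n$,
$$
E_\theta D(\theta\|q(N))\le u_m+3/B,\qquad
D(\theta\|q(n))\le H:=\ln(2B^2).
$$
Poisson vectors with means $\Lambda\theta$ and $\theta$ can be coupled so
that they differ with probability at most $|\Lambda-1|$. Hence
\begin{equation}\label{near}
\Lambda\,E_{\Lambda\theta}D(\theta\|q(N))\le u_m+3/B+2H|\Lambda-1| .
\end{equation}
Put $n_0=\lceil\ln B\rceil$ and $L=1+e(B-u_m-\zeta)$, where
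$\zeta\in[0,1]$ will be chosen below. For large $B$ we have
$B\le L\le3B$. Define
$$
\delta(n)=\begin{cases}
e^{-L}q(0),& n=0,\\
q(n),& 1\le|n|\le n_0,\\
(b(n_1),\ldots,b(n_m)),& |n|>n_0 .
\end{cases}
$$
Write $\lambda=\Lambda\theta$ with $|\theta|=1$. By (\ref{group}),
$R(\lambda,\delta)=S_1+S_2+S_3$, where
\begin{align*}
S_1&=E[\Lambda D(\theta\|q(N))+d(\Lambda,1);\ |N|\le n_0],\\
S_2&=e^{-\Lambda}(\Lambda L-1+e^{-L}),\\
S_3&=E\Bigl[\sum_id(\lambda_i,b(N_i));\ |N|>n_0\Bigr].
\end{align*}

First let $\Lambda\le20$. The sum inside $S_3$ is at most $75+|N|+2B$, so
$$
S_3\le e^{-2n_0}E\bigl[(75+|N|+2B)\,e^{2|N|}\bigr]=O(1/B).
$$
On $[0,20]$ we have $d(\Lambda,1)\le19|\Lambda-1|$,
$-e^{-\Lambda}\le-e^{-1}+|\Lambda-1|$, and
$\Lambda e^{-\Lambda}\le e^{-1}-\kappa(\Lambda-1)^2$ for some $\kappa>0$.
Together with (\ref{near}), these bounds give
\begin{align*}
R(\lambda,\delta)&\le u_m+\frac{L-1}e+(2H+20)|\Lambda-1|
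-\kappa B(\Lambda-1)^2+O(1/B)\\
&\le B-\zeta+C\,B^{-1}\ln^2B,
\end{align*}
where $C$ does not depend on $\zeta$. We choose $\zeta=C\,B^{-1}\ln^2B$.

Now let $\Lambda>20$. By Lemma~1 and $m\le2B$,
$$
S_3\le B-\frac B{50(1+\Lambda)},\qquad\text{while}\qquad
S_2\le3B\Lambda e^{-\Lambda}\le\frac B{100(1+\Lambda)} .
$$
The identity $\Lambda^3P(|N|=j)=(j+1)(j+2)(j+3)\,P(|N|=j+3)$ shows that
$\Lambda^3P(|N|\le n_0)\le(n_0+3)^3$. Hence
$$
(1+\Lambda)S_1\le(1+\Lambda)(\Lambda H+\Lambda^2)\,P(|N|\le n_0)
=O(\ln^4B),
$$
which is less than $B/100$ for large $B$.

Thus $R(\lambda,\delta)\le B$ for all $\lambda$, and
$\eps(m,c)\le e^{-L}$. This exceeds the right side of (\ref{low}) by the
factor $e^{e\zeta}=1+O(B^{-1}\ln^2B)$.

It remains to prove (\ref{um}). Put $z=\ln m$, with $m$ large, and take
$$
q_i(N)=\frac{1/m+N_i/z}{1+|N|/z}.
$$
Write $y_i=1-e^{-\theta_i}=P(N_i>0)$. Since $E\ln(1+|N|/z)\le1/z$,
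$$
E\,D(\theta\|q(N))\le\frac1z+z+
\sum_i\theta_i\bigl(\ln\theta_i-(z-\ln z)\,y_i\bigr).
$$
For $0<\theta_i\le1$ we have
$\ln\theta_i\le\ln y_i+\theta_i\le\ln y_i+2y_i$. So each bracket is at most
$$
\max_{y>0}\bigl(\ln y-(z-\ln z-2)\,y\bigr)=-\ln(z-\ln z-2)-1 .
$$
This gives the upper bound in (\ref{um}).

For the lower bound, let $\theta$ be uniform on a uniformly random set of
$j=\lceil z\rceil$ letters. Suppose that the sample contains $Z$ different
letters. The next letter is then new with probability $1-Z/j$, and in that
case it is uniform on the $m-Z$ unseen letters. Its conditional entropy is
therefore at least $(1-Z/j)\ln(m-j)$. Since $EZ\le1$ and $\theta$ has
entropy $\ln j$, every predictor has average redundancy at least
$$
(1-1/j)\ln(m-j)-\ln j=z-\ln z-1+o(1).
$$
This completes the proof of Theorem~3.

\end{document}
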